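\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,titlesec}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\sd}{\mathcal{S}}
\newcommand{\sdint}{\mathcal{S}^{\mathrm{I}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\anc}{anc}
\DeclareMathOperator{\htr}{htr}

\titleformat{\section}[runin]{\normalsize\bfseries}{\thesection.}{0.5em}{}[.]
\titleformat{\subsection}[runin]{\normalsize\itshape}{\thesubsection.}{0.3em}{}[.]

\title{\large\textbf{TREK SEPARATION ON PROCESS GRAPHS}\\
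\normalsize\textbf{A PROOF BY DIFFERENTIATION}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The process graph of a structural vector autoregressive (SVAR) process records which components influence each other, without recording the time lags. Reiter, Wahl, Gerhardus and Runge showed that the generic rank of a submatrix of the spectral density is the minimum size of a $t$-separator on this graph. Their proof, like that of the static theorem of Sullivant, Talaska and Draisma, rests on the Cauchy--Binet formula, the Gessel--Viennot lemma and Menger's theorem. We give a short, self-contained proof that uses none of the three. A separator is read off from the column span of the submatrix, and its size is bounded by differentiating one linear relation. The argument applies unchanged to process graphs with cycles. We also include self-contained proofs of the accompanying results on $d$-separation and on the latent factor half-trek criterion.
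\end{abstract}
{\small\textbf{\textit{Keywords---}} Causal inference; SVAR processes; spectral density; trek separation}

\section{Introduction}
What can the dependence between observed quantities reveal about the mechanism that produced them? For linear Gaussian models, much of the answer lies in the ranks of submatrices of the covariance. Conditional independence is a rank condition, and so are the tetrad constraints that indicate a hidden common cause. The trek separation theorem \cite{std} determines the generic value of each of these ranks from the causal graph.

For time series, the role of the covariance is played by the spectral density, or spectrum. An SVAR process can be viewed as a linear model on its finite process graph \cite{partI}, and its spectrum is a matrix of rational functions. On this basis, Reiter, Wahl, Gerhardus and Runge \cite{partII} extended trek separation to SVAR processes. The purpose of the present paper is to simplify the proof of their theorem. Sections \ref{sec:prelim} and \ref{sec:algebra} fix the notation, Section \ref{sec:structure} contains the proof, and Section \ref{sec:effects} treats the identification of causal effects.

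\textsc{Causal structure identification}. Stated informally, the result in question is the following.

\begin{theorem}[$t$-separation of processes \cite{partII}]
For a generic SVAR process, the cross-spectrum of two sets of components has rank equal to the least number of vertices needed to $t$-separate the two sets on the process graph.
\end{theorem}

The proof in \cite{partII} follows \cite{std} and has three stages. A minor of the spectrum is first expanded by the Cauchy--Binet formula. A spectral Gessel--Viennot lemma then expresses the factors as signed sums over disjoint paths, and these sums are shown not to cancel. Finally, Menger's theorem converts disjoint treks into separators. One can shorten the spectral part by specialising to the static theorem, but the three stages then reappear in the proof of that theorem. Later work on static models with cycles also expands determinants \cite{dst,dn}. In particular, the recent proof in \cite{dn} replaces the Gessel--Viennot lemma by Jacobi's identity and a Coates expansion. The generic rank of a transfer matrix is likewise obtained through disjoint paths \cite{woude,hgb}.

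Our proof passes directly from the rank to a separator. It expands no determinant and constructs no disjoint paths. To each vertex of the doubled graph of \cite{std} we attach a vector, and we stop each trek as soon as this vector lies in the column span of the cross-spectrum. The product rule shows that the vectors at the stopping points are linearly independent. Hence the number of stopping points is at most the rank.

Two ideas in this argument have precedents. The first is the classical observation that, at a matrix of maximal rank in a family, first-order variations map the kernel into the image. It goes back at least to Flanders \cite{flanders}; see \cite{lovasz,weaver} for the relation between maximal rank and min-max theorems. The second is the description of the minimum cut closest to the sources by independence in a gammoid, which Kratsch and Wahlstr\"om \cite{kw} derive from the duality of cuts and flows. We are not aware of an earlier proof of trek separation along these lines. The obstacle specific to treks is that the two copies of a link share their parameters. We remove it by differentiating with respect to the noise variances first.

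\textsc{Causal effect identification}. For completeness we also prove the spectral latent factor half-trek criterion of \cite{partII}. The identifying linear system is that of Barber, Drton, Sturma and Weihs \cite{lfhtc}, and only the proof of its invertibility is shortened. Neither here nor elsewhere do we need the acyclicity assumed in \cite{partII}.

\section{Preliminaries}\label{sec:prelim}
We adopt the setting of \cite{partI,partII}. A \emph{time series graph} $\G$ over a finite set $V$ is specified by finitely many relations $v\to_k w$, where $v,w\in V$ and $k\geq 0$ is a time lag. Its \emph{process graph} $G=(V,D)$ has a link $v\to w$ whenever $v\neq w$ and $v\to_k w$ for some $k$. We write $\T(G)$ for the set of time series graphs with process graph $G$. An SVAR process on $\G$ is a stationary solution of
\[
\X_w(t)=\sum_{v,k:\,v\to_k w}\phi_{v,w}(k)\,\X_v(t-k)+\eta_w(t),
\]
where the $\eta_w(t)$ are independent centred Gaussian variables of variance $\omega_w>0$. The parameters are $\Phi=(\phi_{v,w}(k))$ and $\Omega=(\omega_w)$.

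\subsection{The spectrum of an SVAR process}
We treat the parameters as indeterminates and work in the field $\K=\R(\Phi,\Omega,z)$. \emph{Conjugation} is the automorphism $f\mapsto f^*$ of $\K$ that replaces $z$ by $z^{-1}$. It acts entrywise on matrices. Put
\[
\varphi_{v,w}=\sum_{k:\,v\to_k w}\phi_{v,w}(k)z^k,\qquad
h_{v,w}=\frac{\varphi_{v,w}}{1-\varphi_{w,w}}\quad(v\neq w),
\]
\[
s_w=\frac{\omega_w}{(1-\varphi_{w,w})(1-\varphi_{w,w}^*)}.
\]
Let $H$ be the matrix of the \emph{link functions} $h_{v,w}$, with zero diagonal, and let $\sdint=\mathrm{diag}(s_w)$. The matrix $I-H$ is invertible over $\K$, since it equals $I$ at $\Phi=0$. The \emph{spectrum} is
\begin{equation}\label{eq:spectrum}
\sd=(I-H^\top)^{-1}\,\sdint\,(I-H^*)^{-1}.
\end{equation}
For stable parameters and $|z|=1$, this is the spectral density of $\X$ \cite{partI}. The submatrix of a matrix $M$ with rows $X$ and columns $Y$ is written $[M]_{X,Y}$.

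\subsection{Paths and treks}
A \emph{walk} may traverse links in either direction and may repeat vertices. A \emph{path} is a walk without repeated vertices. Either is \emph{directed} if all its links point forwards, and a single vertex counts as a directed path. The set $\anc(Z)$ consists of the vertices that have a directed path to $Z$.

A \emph{trek} from $x$ to $y$ is a pair of directed paths with a common starting point, its \emph{top}. The \emph{left side} ends at $x$ and the \emph{right side} ends at $y$. Allowing directed walks as sides would not affect any statement below, since a directed walk contains a directed path with the same ends.

\section{An algebraic description of the spectrum}\label{sec:algebra}
In this section we reduce generic statements to statements over $\K$, and we write the spectrum as a block of a single inverse matrix.

\subsection{Generic parameters}
Let $\Theta$ be any non-empty open set of real parameters, with positive variances, at each point of which $\det(I-H)$ and all $1-\varphi_{w,w}$ are non-zero in $\R(z)$. These conditions only say that \eqref{eq:spectrum} makes sense, and the stable parameter space of \cite{partII} satisfies them. A statement holds \emph{generically} if it holds on $\Theta$ outside a proper algebraic subset, and hence almost everywhere.

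Let $\mathcal R\subset\K$ be the ring obtained from $\R[\Phi,\Omega,z,z^{-1}]$ by inverting all $1-\varphi_{w,w}$, the element $\det(I-H)$, and their conjugates. It contains the entries of $H$, $(I-H)^{-1}$, $\sdint$ and $\sd$.

\begin{lemma}\label{lem:generic}
Let $M$ be a matrix over $\mathcal R$. Its rank does not increase if we substitute a point $\theta\in\Theta$, or if we set some of the parameters to zero. Generically, $\rank_{\R(z)}M(\theta)=\rank_\K M$.
\end{lemma}
\begin{proof}
Neither substitution sends an inverted element to zero. For $\theta$ this holds by definition, and in the other case it holds because these elements equal $1$ at $\Phi=0$. So both substitutions are ring homomorphisms on $\mathcal R$, and zero minors remain zero. A non-zero minor of maximal size is a unit of $\mathcal R$ times a non-zero polynomial $g\in\R[\Phi,\Omega][z]$. It remains non-zero unless every coefficient of $g$ vanishes at $\theta$.
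\end{proof}

\subsection{The doubled graph}
Following \cite{std}, let $\widetilde G$ have two vertices $v^-$ and $v^+$ for every $v\in V$. For every vertex $w$ and every link $v\to w$ of $G$, it has the weighted arcs
\[
w^-\xrightarrow{\ s_w\ }w^+,\qquad
w^-\xrightarrow{\ h_{v,w}\ }v^-,\qquad
v^+\xrightarrow{\ h_{v,w}^*\ }w^+ .
\]
A trek from $x$ to $y$ is the same thing as a directed path from $x^-$ to $y^+$ on $\widetilde G$. Its left side lies in $V^-$ and its right side in $V^+$. The weighted adjacency matrix $A$ of $\widetilde G$ and the matrix $P=(I-A)^{-1}$ are
\begin{equation}\label{eq:resolvent}
A=\begin{bmatrix}H^\top&\sdint\\0&H^*\end{bmatrix},\qquad
P=\begin{bmatrix}(I-H^\top)^{-1}&\sd\\0&(I-H^*)^{-1}\end{bmatrix}.
\end{equation}
Every principal submatrix of $I-A$ or of $P$ is invertible over $\K$, because it becomes the identity when all parameters are set to zero.

\section{Process graph identification from the spectrum}\label{sec:structure}
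We now state and prove the trek separation theorem, and then deduce the characterisation of $d$-separation.

\begin{definition}[Trek separation \cite{std}]
Let $X,Y,Z_X,Z_Y\subset V$, where overlaps are allowed. The pair $(Z_X,Z_Y)$ \emph{$t$-separates} $X$ from $Y$ if each trek from $X$ to $Y$ meets $Z_X$ on its left side or $Z_Y$ on its right side. We denote the minimum of $|Z_X|+|Z_Y|$ over these pairs by $m(X,Y)$.
\end{definition}

\begin{theorem}[{Spectral trek separation, cf.\ \cite[Theorem 3]{partII}}]\label{thm:trek}
Let $G$ be a process graph, possibly with cycles, let $\G\in\T(G)$, and let $X,Y\subset V$. Then
\[
\rank_{\R(z)}[\sd(\theta)]_{X,Y}\leq m(X,Y)\qquad\text{for all }\theta\in\Theta,
\]
and equality holds generically. In particular, the rank is at most $r$ for all parameters if and only if $X$ is $t$-separated from $Y$ by a pair with $|Z_X|+|Z_Y|\leq r$.
\end{theorem}

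\begin{proof}
Call a set of vertices of $\widetilde G$ a \emph{cut} if it meets every directed path from $X^-$ to $Y^+$. The cuts are exactly the sets $Z_X^-\cup Z_Y^+$ for which $(Z_X,Z_Y)$ $t$-separates $X$ from $Y$. For each vertex $j$ of $\widetilde G$, consider the column vector $p_j=[P]_{X^-,j}$, and let
\[
U=\mathrm{span}_\K\{p_j : j\in Y^+\}.
\]
By \eqref{eq:resolvent}, this is the column space of $[\sd]_{X,Y}$. By Lemma \ref{lem:generic}, it suffices to show that the minimum size of a cut is $\dim U$.

\textsc{Step 1:} \emph{Every cut $C$ has at least $\dim U$ elements.}
Let $J$ be the set of vertices from which $Y^+$ can be reached by a directed path disjoint from $C$. Then $J\cap X^-=\emptyset$, and every arc that ends in $J$ starts in $J\cup C$. The identity $P(I-A)=I$ therefore gives
\[
[P]_{X^-,J}\,[I-A]_{J,J}=[P]_{X^-,C}\,[A]_{C,J}.
\]
Since $[I-A]_{J,J}$ is invertible and $Y^+\subset J\cup C$, the space $U$ lies in the span of the vectors $p_j$ with $j\in C$.

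\textsc{Step 2:} \emph{Some cut has at most $\dim U$ elements.}
Define
\begin{equation}\label{eq:cut}
C=\{\,j : p_j\in U,\text{ and either } j\in X^-\text{ or some arc } i\to j\text{ has } p_i\notin U\,\}.
\end{equation}
A directed path from $X^-$ to $Y^+$ has a first vertex $j$ with $p_j\in U$, and this vertex belongs to $C$. So $C$ is a cut. It remains to show that the vectors $p_j\in U$, for $j\in C$, are linearly independent.

Suppose that $\sum_{j\in C}c_jp_j=0$ with $c_j\in\K$. Extend $c$ by zero and put $q=Pc$, so that $q$ vanishes on $X^-$. Let $\partial$ be the partial derivative with respect to a parameter. Differentiating $(I-A)q=c$ gives $\partial q=P(\partial A)q+P\,\partial c$. In the rows $X^-$ the left-hand side is zero, and so
\begin{equation}\label{eq:derivative}
\sum_{i\to j}(\partial A_{i,j})\,q_j\,p_i=-\sum_{j\in C}(\partial c_j)\,p_j\ \in\ U .
\end{equation}
The variance $\omega_w$ occurs only on the arc $w^-\to w^+$. For this parameter, \eqref{eq:derivative} yields
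\begin{equation}\label{eq:variance}
q_{w^+}\,p_{w^-}\in U .
\end{equation}
A coefficient $\phi_{v,w}(k)$ of a link $v\to w$ occurs only on the arcs $w^-\to v^-$ and $v^+\to w^+$. With $\alpha=z^k/(1-\varphi_{w,w})\neq0$, it yields
\begin{equation}\label{eq:link}
\alpha\,q_{v^-}\,p_{w^-}+\alpha^*\,q_{w^+}\,p_{v^+}\in U .
\end{equation}
By \eqref{eq:variance}, we have $p_{w^-}\in U$ or $q_{w^+}=0$. Hence one summand in \eqref{eq:link} lies in $U$, and then so does the other. This shows that
\[
q_j\,p_i\in U\qquad\text{for every arc } i\to j\text{ of }\widetilde G .
\]
Thus $q_j=0$ whenever some arc $i\to j$ has $p_i\notin U$. As $q$ also vanishes on $X^-$, it vanishes on $C$. This means that $[P]_{C,C}\,(c_j)_{j\in C}=0$, and therefore $c=0$.
\end{proof}

\begin{remark}
The formulation in \cite{partII} names a single parameter pair. Its ``only if'' part has to be understood for all, or for generic, parameters, as in \cite{std} and above. Indeed, at $\Phi=0$ the spectrum is diagonal for every graph.
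\end{remark}

\begin{example}
Let $G$ have the links $x_1\to u$, $x_2\to u$, $u\to y_1$ and $u\to y_2$, and take $X=\{x_1,x_2\}$ and $Y=\{y_1,y_2\}$. The vectors $p_{x_i^-}$ and $p_{x_i^+}$ are non-zero multiples of the $i$-th unit vector, while $p_{u^-}=p_{y_i^-}=0$. Moreover,
\[
p_{u^+}=\begin{bmatrix}s_{x_1}h^*_{x_1,u}\\ s_{x_2}h^*_{x_2,u}\end{bmatrix},\qquad
p_{y_i^+}=h^*_{u,y_i}\,p_{u^+}.
\]
So $U$ is the line through $p_{u^+}$, and only the four vectors $p_{x_i^\pm}$ lie outside it. Formula \eqref{eq:cut} gives $C=\{u^+\}$, that is, the separator $(\emptyset,\{u\})$.
\end{example}

\subsection{Conditional independence and d-separation}
Let $X,Y,Z\subset V$ be disjoint, and let $\theta\in\Theta$. By \eqref{eq:spectrum}, the matrix $\sd(\theta)$ is Hermitian positive definite at all but finitely many points of the unit circle. So $[\sd(\theta)]_{Z,Z}$ is invertible over $\R(z)$. As in \cite{partII}, the processes $\X_X$ and $\X_Y$ are called \emph{conditionally independent} given $\X_Z$ if the matrix
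\[
[\sd]_{X,Y\mid Z}=[\sd]_{X,Y}-[\sd]_{X,Z}[\sd]_{Z,Z}^{-1}[\sd]_{Z,Y},
\]
evaluated at $\theta$, is zero in $\R(z)^{X\times Y}$.

\begin{definition}[$d$-separation \cite{pearl}]
An inner occurrence of a vertex on a walk is a \emph{collider} if both adjacent links point to it, and a \emph{non-collider} otherwise. A walk is \emph{connecting} if its colliders lie in $\anc(Z)$ and its non-colliders lie outside $Z$. The set $Z$ \emph{$d$-separates} $X$ and $Y$ if no path from $X$ to $Y$ is connecting.
\end{definition}

The next lemma is purely graphical, and for acyclic graphs it is due to \cite{std,di}. We prove it in Appendix \ref{app}.

\begin{lemma}\label{lem:dt}
The set $Z$ $d$-separates $X$ and $Y$ if and only if some partition $(Z_X,Z_Y)$ of $Z$ $t$-separates $X\cup Z$ from $Y\cup Z$.
\end{lemma}

\begin{theorem}[{cf.\ \cite[Theorem 4]{partII}}]\label{thm:dsep}
If $Z$ $d$-separates $X$ and $Y$, then $\X_X$ and $\X_Y$ are conditionally independent given $\X_Z$ for every $\theta\in\Theta$. Otherwise, this conditional independence fails generically.
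\end{theorem}
\begin{proof}
Block elimination gives
\[
\rank[\sd(\theta)]_{X\cup Z,Y\cup Z}=|Z|+\rank[\sd(\theta)]_{X,Y\mid Z}.
\]
A pair that $t$-separates $X\cup Z$ from $Y\cup Z$ must cover $Z$, because single vertices are treks. Hence $m(X\cup Z,Y\cup Z)\geq|Z|$, with equality exactly when a partition of $Z$ is a separating pair. Now apply Lemma \ref{lem:dt} and Theorem \ref{thm:trek}.
\end{proof}

There are only finitely many triples $(X,Y,Z)$. A generic spectrum therefore determines all $d$-separation statements, that is, the Markov equivalence class of $G$.

\section{Rational identification of link functions}\label{sec:effects}
In this section, $V$ is partitioned into observed processes $O$ and latent processes $L$, and no link points to a latent process. The observed and latent parents of $v$ are denoted by $\pa_O(v)$ and $\pa_L(v)$.

\begin{definition}[Rational identifiability \cite{partII}]
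A link function, or any other element of $\K$ specified for each $\G\in\T(G)$, is \emph{rationally identifiable} if it equals a rational expression in the entries of $[\sd]_{O,O}$. The expression must be the same for all $\G$, and its denominator must be non-zero in $\K$ for all $\G$.
\end{definition}

By Lemma \ref{lem:generic}, such a formula is valid for generic parameters. Rationally identifiable elements are closed under sums and products, and under division by one that is non-zero for all $\G$. They are also closed under conjugation, since $\sd^*=\sd^\top$.

A \emph{latent factor half-trek} is a trek between observed processes whose left side is a single vertex or a single link out of a latent process. For $X\subset O$ and $L'\subset L$, let $\htr_{L'}(X)$ be the set of endpoints of the half-treks that start in $X$ and avoid $L'$. A system of treks has \emph{no sided intersection} if its left sides are pairwise disjoint and its right sides are pairwise disjoint.

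\begin{definition}[LF-HTC \cite{lfhtc}]
Let $v\in O$, let $Y,W\subset O\setminus\{v\}$, and let $L'\subset L$. The triple $(Y,W,L')$ satisfies the \emph{latent factor half-trek criterion} for $v$ if:
\begin{enumerate}
\item $W\cap\pa_O(v)=\emptyset$, $|W|=|L'|$ and $|Y|=|\pa_O(v)|+|W|$;
\item $Y\cap W=\emptyset$ and $\pa_L(Y)\cap\pa_L(W\cup\{v\})\subset L'$;
\item some system of latent factor half-treks with no sided intersection joins $Y$ bijectively to $\pa_O(v)\cup W$, and its member ending at each $w\in W$ has the form $y\leftarrow l\to w$ with $l\in L'$.
\end{enumerate}
\end{definition}

\begin{theorem}[{cf.\ \cite[Theorem 5]{partII}}]\label{thm:htc}
Let $(Y,W,L')$ satisfy the LF-HTC for $v$, and put $Y_1=Y\cap\htr_{L'}(W\cup\{v\})$. If $h_{u,y}$ is rationally identifiable for all $y\in W\cup Y_1$ and $u\in\pa_O(y)$, then so is $h_{u,v}$ for all $u\in\pa_O(v)$.
\end{theorem}

The proof uses the familiar device of setting the parameters outside a system of paths to zero, as does \cite{partII}. We apply it to the left and right sides separately, which makes it unnecessary to find a trek system that is unique in its subgraph. A related invertibility criterion for static models is \cite[Theorem 6.4]{sturma}.

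\begin{proof}
For $a,b\in\K^V$, put $\langle a,b\rangle=a^\top\sdint b^*$. Let $e_u$ be the $u$-th unit vector and $\xi_u$ the $u$-th column of $(I-H)^{-1}$. Then $\xi_u$ is supported on $\anc(u)$, and $\langle\xi_u,\xi_w\rangle=\sd_{u,w}$. For $u\in O$, define
\[
\varepsilon_u=\xi_u-\sum_{x\in\pa_O(u)}h_{x,u}\,\xi_x=e_u+\sum_{l\in\pa_L(u)}h_{l,u}\,e_l .
\]
Set $a_y=\varepsilon_y$ for $y\in Y_1$ and $a_y=\xi_y$ for $y\in Y\setminus Y_1$. Set $b_u=\varepsilon_u$ for $u\in W$ and $b_u=\xi_u$ for $u\in\pa_O(v)$. By hypothesis, all $\langle b_u,a_y\rangle$ and $\langle\xi_v,a_y\rangle$ are rationally identifiable.

\textsc{Step 1:} \emph{The linear system.}
Condition 3 provides a perfect matching of links from $L'$ to $W$. After all other link coefficients are set to zero, $[H]_{L',W}$ has exactly one non-zero entry in each row and column. It is therefore invertible, by Lemma \ref{lem:generic}. So we can choose $f_w\in\K$ such that $\delta=\varepsilon_v-\sum_{w\in W}f_w\varepsilon_w$ vanishes on $L'$. Then $\delta$ is supported on
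\[
Q=W\cup\{v\}\cup\bigl(\pa_L(W\cup\{v\})\setminus L'\bigr).
\]
Every $a_y$ vanishes on $Q$. For $y\in Y_1$ this follows from condition 2. For $y\notin Y_1$, an ancestor of $y$ in $Q$ would give a half-trek from $W\cup\{v\}$ to $y$ that avoids $L'$, which is impossible. Hence $\langle\delta,a_y\rangle=0$. Writing $f_u=h_{u,v}$ for $u\in\pa_O(v)$, we obtain the square system
\begin{equation}\label{eq:system}
\sum_{u\in\pa_O(v)\cup W}f_u\,\langle b_u,a_y\rangle=\langle\xi_v,a_y\rangle,\qquad y\in Y.
\end{equation}

\textsc{Step 2:} \emph{Invertibility.}
Let $T$ be the set of the $|Y|$ tops of the system in condition 3. Setting $\omega_t=0$ for $t\notin T$ turns the matrix of \eqref{eq:system} into $B^\top[\sdint]_{T,T}E^*$. Here $B$ and $E$ are the square matrices whose columns are the restrictions to $T$ of the $b_u$ and of the $a_y$. By Lemma \ref{lem:generic}, it suffices to show that each of $B$ and $E$ is invertible.

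For $B$, set to zero the coefficients of all links that are not on a right side. No $w\in W$ keeps an observed parent, so now $b_u=\xi_u$ for all $u$. The support of this vector is exactly the right side ending at $u$, which contains its own top and no other. Thus one non-zero entry remains in each row and column, and $B$ is invertible. For $E$, argue in the same way with the left sides, on which no $y\in Y$ has an observed parent.

The matrix of \eqref{eq:system} is therefore invertible for every $\G\in\T(G)$. Cramer's rule gives formulas for the $h_{u,v}$ that do not depend on $\G$.
\end{proof}

\section{Discussion}
The proof of Theorem \ref{thm:trek} shows why the lag structure has no influence on generic ranks. The parameterisation enters the main step only through \eqref{eq:variance} and \eqref{eq:link}, which require a free variance for each process and one free coefficient for each link. Cycles need no separate treatment because the inverse of $I-A$ is never expanded as a sum over paths. When all lags are zero, the same argument proves the static trek separation theorem for directed graphs.

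The method determines the rank and, through \eqref{eq:cut}, an explicit minimum separator. It does not give a formula for the non-zero minors. For that purpose the expansions in \cite{std,dst,partII} remain the appropriate tool.

\appendix
\section{Proof of the graphical lemma on d-separation}\label{app}
We use the description of $d$-connection by walks that underlies the Bayes-ball algorithm \cite{shachter}.

\begin{proof}[Proof of Lemma \ref{lem:dt}]
Write $u\rightsquigarrow w$ if $\widetilde G$ has a directed walk from $u^-$ to $w^+$ with no inner vertex in $Z^-\cup Z^+$. A \emph{chain} is a sequence $u_0\rightsquigarrow\cdots\rightsquigarrow u_n$ with $u_0\in X$, $u_n\in Y$ and all other terms in $Z$. A walk on $G$ is \emph{open} if its colliders lie in $Z$ and its non-colliders lie outside $Z$. We show that the following are equivalent:
\begin{enumerate}
\item[(a)] no partition of $Z$ $t$-separates $X\cup Z$ from $Y\cup Z$;
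\item[(b)] there is a chain;
\item[(c)] there is an open walk from $X$ to $Y$;
\item[(d)] there is a connecting path from $X$ to $Y$.
\end{enumerate}

(a)$\Leftrightarrow$(b). A partition $(Z_X,Z_Y)$ fails to separate exactly when some directed walk from $(X\cup Z)^-$ to $(Y\cup Z)^+$ avoids $Z_X^-\cup Z_Y^+$. A shortest such walk has no inner vertex in $Z^-\cup Z^+$. So the partition fails exactly when $u\rightsquigarrow w$ for some $u\in X\cup Z_Y$ and $w\in Y\cup Z_X$. A chain contains such a step for every partition. If there is no chain, let $Z_Y$ consist of the elements of $Z$ that can be reached from $X$ by $\rightsquigarrow$-steps through $Z$, and let $Z_X=Z\setminus Z_Y$. Then there is no such step.

(b)$\Leftrightarrow$(c). Splitting an open walk at its colliders gives a chain. Conversely, consecutive terms of a shortest chain are distinct, so the walks that realise its steps use no arc $u^-\to u^+$ with $u\in Z$. Read on $G$, each of these walks has no collider, has no inner vertex in $Z$, and points into those of its ends that lie in $Z$. Their concatenation is open.

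(d)$\Rightarrow$(c). At each collider outside $Z$, insert a shortest directed path to $Z$ followed by its reversal. The resulting walk is open.

(c)$\Rightarrow$(d). Open walks are connecting, so there is a shortest connecting walk from $X$ to $Y$. Suppose that it visits $u$ twice, and delete the part between the two visits. Only the merged occurrence of $u$ needs checking, and only if it is an inner one. If it is a non-collider, then so was one of the two visits, and $u\notin Z$. If it is a collider, then the original walk contained a stretch $\to u\cdots u\leftarrow$. The first collider on this stretch lies in $\anc(Z)$ and is reached from $u$ by a directed walk, so $u\in\anc(Z)$. In both cases the shorter walk is connecting, a contradiction. Hence the shortest connecting walk is a path.
\end{proof}

\end{document}
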